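# A SHORT PROOF THAT TRANSLATION EQUIVARIANT MONOTONE LOCATION ESTIMATORS HAVE SAMPLE-FREE BREAKDOWN POINTS

Claude

*Autonomous unpublished manuscript*

SUMMARY. Zuo (2000) showed that the finite sample addition and replacement breakdown points of a translation equivariant monotone location estimator in $\mathbf{R}^d$ are the same at all samples of a given size. A short proof is given, covering both breakdown points and every $d\ge1$ at once. It rests on one inequality: such an estimator never moves farther than the observation that moves most. Two complements are proved for estimators that are both translation equivariant and permutation invariant. For $d\ge2$ the only monotone ones are the sample mean plus a constant, and for every $d$ the breakdown points remain sample-free under the weaker condition of directional monotonicity.

## 1. Introduction

Let $T$ be a location estimator, assigning a point $T(X)\in\mathbf{R}^d$ to each finite sample $X=(X_1,\dots,X_n)$ in $\mathbf{R}^d$ $(d\ge1)$. It is *translation equivariant* if
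$$T(X+b)=T(X)+b\quad\text{for all } b\in\mathbf{R}^d,$$
where $X+b=(X_1+b,\dots,X_n+b)$. It is *permutation invariant* if reordering the sample does not change its value. Since adding observations changes $n$, properties of $T$ are understood to hold at every sample size.

Donoho and Huber (1983) measured robustness by the amount of contamination needed to make $T$ unbounded. An *addition* of size $m$ is a map $C$ that appends $m$ prescribed points to a sample. A *replacement* of size $m$ is a map $C$ that writes $m$ prescribed points into $m$ prescribed positions. Put
$$S(m,X)=\sup_C\|T(CX)-T(X)\|,$$
where $C$ ranges either over all additions of size $m$ (then $S=S_A$) or over all replacements of size $m$ (then $S=S_R$). The *addition* and *replacement breakdown points* are
$$\mathrm{ABP}(T,X)=\min\Big\{\frac{m}{n+m}:S_A(m,X)=\infty\Big\},\qquad \mathrm{RBP}(T,X)=\min\Big\{\frac mn:S_R(m,X)=\infty\Big\},$$
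with $\min\emptyset=1$. They are called *sample-free* if they depend on $X$ only through $n$.

Breakdown points need not be sample-free; see Huber (1984). When are they? In $\mathbf{R}^1$, He, *et al.* (1990) showed that translation equivariance and monotonicity suffice for the RBP. Zuo (2000) extended monotonicity to $\mathbf{R}^d$ and obtained the same conclusion for the RBP and the ABP (Theorem 3.1 of that paper). That proof, the only one known to us for general $d$, transfers breakdown and non-breakdown between samples by two separate constructions. It is written out for the RBP, and the ABP is left to a similar argument.

In this note the theorem is deduced from a Lipschitz inequality for $T$. For $d=1$ the inequality is an instance of the observation of Crandall and Tartar (1980) that an order preserving map commuting with the addition of constants is nonexpansive in the supremum norm. Their argument applies to each projection of $T$, and the triangle inequality does the rest. No outside result is assumed.

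Section 2 contains the complete proof and compares it with the original. Section 3, on which that proof does not depend, examines the monotonicity hypothesis in higher dimensions.

## 2. Breakdown Points of Monotone Location Estimators

The following notion is that of Zuo (2000). We write $u'x$ for the inner product.

DEFINITION 2.1. $T$ is *monotone* if, for all samples $X,Y$ of equal size and every unit vector $u$,
$$u'X_i\le u'Y_i\ \text{ for all } i\quad\Longrightarrow\quad u'T(X)\le u'T(Y).$$

THEOREM 2.1 (Zuo, 2000). *If $T$ is a translation equivariant monotone location estimator in $\mathbf{R}^d$ $(d\ge1)$, then both its RBP and its ABP are sample-free.*

PROOF. Let $X,Y$ be any two samples of equal size, and let $r=\max_i\|X_i-Y_i\|$. For a unit vector $u$ we have $u'X_i\le u'(Y_i+ru)$ for all $i$. Monotonicity and translation equivariance give
$$u'T(X)\le u'T(Y+ru)=u'T(Y)+r.$$
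Since $u$ is arbitrary,
$$\|T(X)-T(Y)\|\le\max_i\|X_i-Y_i\|.\tag{2.1}$$

An addition or replacement $C$ puts identical points into the two samples, so corresponding points of $CX$ and $CY$ are still within distance $r$. Applying (2.1) to the pairs $(CX,CY)$ and $(X,Y)$, we get
$$\|T(CX)-T(X)\|\le\|T(CY)-T(Y)\|+2r.$$
Hence $S(m,X)\le S(m,Y)+2r$, and likewise with $X$ and $Y$ interchanged. For either kind of contamination, $S(m,X)$ and $S(m,Y)$ are therefore infinite for exactly the same $m$. □

REMARK 2.1. (i) Shifting a sample and then invoking monotonicity is also the basic step in Zuo's proof. There the step is applied to the uncontaminated points, in a direction determined by the contaminated estimate. It is carried out once for $m$ outliers that push the estimate past a threshold, and again for $m-1$ outliers that keep it below a bound. Here it is used once, before contamination enters. This removes the thresholds, the choice and relocation of outliers, the two constructions, and the distinction between the RBP and the ABP.

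(ii) Permutation invariance, a standing assumption in Zuo (2000), is not used.

(iii) The proof also shows that $S(m,\cdot)$, when finite, is Lipschitz with constant 2 for the distance $\max_i\|X_i-Y_i\|$. For univariate data, $S_R$ is the $m$-sensitivity studied by Ke and Avella Medina (2026). □

EXAMPLE 2.1. The constant 2 cannot be lowered. For the median in $\mathbf{R}^1$, take $X=(-r,-r,r)$ and $Y=(0,0,0)$. Then $S_R(1,X)=2r$ and $S_R(1,Y)=0$. □

## 3. Monotonicity in Higher Dimensions

In this section $T$ is also assumed permutation invariant. We first identify the estimators covered by Theorem 2.1 when $d\ge2$, and then obtain its conclusion for a larger class.

3.1 *Monotone estimators.* The next result is akin to the characterization of the mean among affine equivariant estimators that can be computed coordinatewise; see Rousseeuw and Leroy (1987, Chapter 7). The reduction to additivity is a standard device in the theory of linear opinion pools (Aczél and Wagner, 1980; McConway, 1981).

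THEOREM 3.1. *Let $d\ge2$, and let $T$ be permutation invariant, translation equivariant and monotone. Then $T(X)=\bar X+T(0,\dots,0)$, where $\bar X$ is the sample mean. In particular, $\mathrm{RBP}(T,X)=1/n$ and $\mathrm{ABP}(T,X)=1/(n+1)$.*

PROOF. Fix $n$ and subtract a constant so that $T(0,\dots,0)=0$. For $w\ne0$, Definition 2.1 applied in both orders shows that $w'T(X)$ depends only on the numbers $w'X_i$. Thus
$$w'T(X)=f_w(w'X_1,\dots,w'X_n)$$
for some $f_w:\mathbf{R}^n\to\mathbf{R}$ with $f_w(0)=0$.

Given a unit vector $u$, choose a unit vector $v\perp u$ and take $X_i=s_iu+t_iv$. This gives
$$f_{u+v}(s+t)=f_u(s)+f_v(t),\qquad s,t\in\mathbf{R}^n.$$
Setting $t=0$ and then $s=0$ shows that the three functions coincide, so $f_u$ is additive. It is symmetric by permutation invariance, and $f_u(a,\dots,a)=a$ by translation equivariance. Summing over the $n$ cyclic shifts of $s$ yields $nf_u(s)=\sum_i s_i$. Hence $u'T(X)=u'\bar X$ for every $u$. Finally, a single added or replaced point makes the mean unbounded. □

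REMARK 3.1. Zuo (2000, Section 5.2) asked whether a monotone affine equivariant estimator can have ABP equal to $1/2$ when $d>1$. Under that paper's assumption of permutation invariance, Theorem 3.1 shows that it cannot for any $n\ge2$. □

3.2 *Directionally monotone estimators.* The following weaker notion appears in Ghosh and Sengupta (1999); see also Remark 2.1 of Zuo (2000).

DEFINITION 3.1. $T$ is *directionally monotone* if
$$u'T(X)\le u'T(X_1+c_1u,\dots,X_n+c_nu)$$
for every sample $X$, every unit vector $u$ and all $c_1,\dots,c_n\ge0$.

EXAMPLE 3.1. The coordinatewise median is directionally monotone. Under the displacement in Definition 3.1, the change $\Delta_j$ in its $j$th coordinate satisfies $u_j\Delta_j\ge0$, and summing over $j$ gives the required inequality. Thus the class contains robust estimators in every dimension. □

THEOREM 3.2. *If $T$ is a permutation invariant, translation equivariant and directionally monotone location estimator in $\mathbf{R}^d$ $(d\ge1)$, then both its RBP and its ABP are sample-free.*

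PROOF. Fix $k,m\ge1$. Call a sample $X$ of size $k$ *stable* if $Z\mapsto T(X,Z)$ is bounded on samples $Z$ of size $m$. It suffices to show that if one sample of size $k$ is stable, then all are. Indeed, $m$ additions cause breakdown exactly when the sample is unstable, and $m<n$ replacements do so exactly when one of its subsamples of size $n-m$ is unstable. Replacing all $n$ points always causes breakdown.

For $u\in\mathbf{R}^d$, let $G(u;X)$ be the class of $Z\mapsto u'T(X,Z)$ in the real vector space of functions of $Z$ modulo bounded functions. Then $X$ is stable if and only if $G(u;X)=0$ for all $u$. Clearly $G$ is linear in $u$ and symmetric in $X_1,\dots,X_k$. For $t\ge0$, adding $tu$ to one observation increases $u'T$ by at least $0$ and at most $t\|u\|^2$, the latter being the effect of adding $tu$ to all observations. So $G(u;X)$ is unchanged when a multiple of $u$ is added to one $X_i$.

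For a list $W$ of $k-1$ points, put
$$g_W(u,a)=G(u;a,W)-G(u;0,W).$$
By the invariance just proved, $g_W(a,a)=0$ and $g_W(a-b,a)=g_W(a-b,b)$. Expanding in the first argument gives $g_W(a,b)=-g_W(b,a)$. Thus $g_W$ is skew-symmetric, and hence bilinear.

Next, $g_W$ does not depend on $W$. For $k=1$ there is nothing to prove. For $k\ge2$, fix a list $V$ of $k-2$ points and put
$$\begin{aligned}h(u,a,b)&=g_{(b,V)}(u,a)-g_{(0,V)}(u,a)\\&=G(u;a,b,V)-G(u;0,b,V)-G(u;a,0,V)+G(u;0,0,V).\end{aligned}$$
This is skew-symmetric in $(u,a)$ and symmetric in $(a,b)$, so $h(u,a,b)=-h(a,b,u)$. Three such cyclic shifts give $h=-h$, that is, $h=0$. Hence the first entry of $W$, and by symmetry any entry, can be set to $0$ without changing $g_W$.

Write $g$ for the common bilinear map. Setting the $X_i$ to $0$ one at a time, we obtain
$$G(u;X)=G(u;0,\dots,0)+g\Big(u,\sum_iX_i\Big).$$
So the stability of $X$ depends only on $\bar X$. But translates of a stable sample are stable, because $T(X+b,Z)=T(X,Z-b)+b$, and their means cover $\mathbf{R}^d$. □

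REMARK 3.2. The two algebraic steps above are borrowed from geometry. The first is the classical proof that an infinitesimal rigid motion has a skew-symmetric linear part, and the vanishing of $h$ is the so-called braid lemma. Here they are applied modulo bounded functions of the outliers. □

## References

ACZÉL, J. AND WAGNER, C. (1980). A characterization of weighted arithmetic means. *SIAM J. Algebraic Discrete Methods* **1** 259–260.

CRANDALL, M. G. AND TARTAR, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78** 385–390.

DONOHO, D. L. AND HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* (P. J. Bickel, K. A. Doksum and J. L. Hodges, Jr., eds.) 157–184. Wadsworth, Belmont, CA.

GHOSH, S. K. AND SENGUPTA, D. (1999). On multivariate monotonic measures of location with high breakdown point. *Sankhyā* A **61** 362–380.

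HE, X., JUREČKOVÁ, J., KOENKER, R. AND PORTNOY, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

HUBER, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.* **12** 119–126.

KE, T. AND AVELLA MEDINA, M. (2026). The threshold breakdown point. arXiv:2605.04317.

McCONWAY, K. J. (1981). Marginalization and linear opinion pools. *J. Amer. Statist. Assoc.* **76** 410–414.

ROUSSEEUW, P. J. AND LEROY, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

ZUO, Y. (2000). Multivariate monotone location estimators. *Sankhyā* A **62**, Pt. 2.
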